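# An Elementary Convergence Proof for a Smoothing Inexact Newton Method for $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given for the global convergence theorem of the smoothing inexact Newton method of Wan, Li, and Huang. The problem has a continuously differentiable $P_0$-function and a nonempty bounded solution set. The inexact parameters satisfy a divergence condition, which holds whenever they tend to zero and cannot simply be dropped. Boundedness of the iterates, obtained for related methods from degree theory or the mountain pass theorem, follows here from one minimization over a ball. For inexact parameters tending to zero, superlinear convergence is also proved at solutions where the generalized Jacobian of the smoothed system is defined and nonsingular. An example shows that nonsingularity in the original variables alone is not enough.

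## 1. Introduction

Complementarity problems model equilibria in economics and engineering. Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0, \tag{1}$$
or, equivalently, $\min\{x,F(x)\}=0$. Its solution set is denoted by $S$.

Smoothing methods replace the minimum by a differentiable function depending on a parameter $\mu>0$. Qi, Sun, and Zhou [1] treated $\mu$ as an unknown of the Newton iteration, and Rui and Xu [2] studied inexact steps. Wan, Li, and Huang [3] combined these ideas with the arctangent smoothing of Li and Li [4]. Their main theorem [3, Theorem 16] concerns a $P_0$-function $F$ with $S$ nonempty and bounded. It states that the residual tends to zero and that the iterates accumulate at a solution.

The difficult point is the boundedness of the iterates as $\mu\to0$. In [3] it is inferred from coercivity at fixed $\mu>0$, which does not suffice (Remark 10). For related algorithms, boundedness under the same assumptions is proved in [5–7]. The complete proofs known to us rest either on the mountain pass theorem, as in [8, 9], or on degree-theoretic results for weakly univalent maps [10, 11].

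In this paper, we prove the theorem by calculus alone. For small $\mu$, the smoothed map attains every small value inside a ball containing $S$, as one sees by minimizing a distance. Since the map is injective, it attains these values nowhere else. The minimization comes from the textbook proof of the inverse function theorem [12], and the resulting Lemma 8 is in substance a special case of the stability results in [10, 11]. The contribution is that this argument replaces the topological step. In addition, an integral formula for the smoothing function reduces the six cases of [3, Lemma 12] to two monotone comparisons.

Two points about the statements in [3] need care.

First, the algorithm admits any inexact parameters $\theta_k\in(0,1-\mu_0\gamma)$, where $\mu_0\gamma<1$ is a constant of the method. The limit argument in [3, (57)–(58)] needs $1-\mu_0\gamma-\theta_k\not\to0$, and the intended choice is $\theta_k\to0$ [3, Remark 9]. We assume only the weaker condition
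$$\sum_{k=0}^\infty(1-\mu_0\gamma-\theta_k)=\infty. \tag{2}$$
With no such condition the theorem is false (Problem 1).

Second, the superlinear result [3, Theorem 17] uses $\theta_k\to0$ and Clarke's generalized Jacobian, which requires local Lipschitz continuity. We prove that result whenever this Jacobian is defined. Contrary to [3, Lemma 7(ii)], this happens only when $F(x)=x$ near the solution. Under nonsingularity in $x$ alone the result is false (Problem 2). Replacing $\mu$ by $\mu^2$ in the smoothing function removes the Lipschitz restriction.

Section 2 treats the smoothing function and Section 3 the algorithm. Convergence is proved in Section 4. The two counterexamples are in Section 5, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $I$ is the identity matrix, and $z=(\mu,x)\in\mathbb R\times\mathbb R^n$. A prime denotes the Jacobian.

## 2. Smoothing the Minimum Function

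For $\mu>0$ and $t=a-b$, the smoothing function of [3, (19)] is
$$\phi(\mu,a,b)=\frac{a+b}{2}-\frac t\pi\arctan\frac t\mu+\frac{\mu}{2\pi}\ln\Big(1+\frac{t^2}{\mu^2}\Big). \tag{3}$$
The last two terms add up to $-\frac1\pi\int_0^{|t|}\arctan(s/\mu)\,ds$. Since $\arctan(s/\mu)=\pi/2-\arctan(\mu/s)$ for $s>0$, we get
$$\phi(\mu,a,b)=\min\{a,b\}+\frac1\pi\int_0^{|a-b|}\arctan\frac\mu s\,ds. \tag{4}$$
This formula also defines $\phi$ at $\mu=0$.

**Proposition 1.**

*(i) For $\mu\ge0$, $\phi$ is continuous and nondecreasing in $\mu$, and $\phi(0,a,b)=\min\{a,b\}$.*

*(ii) For $\mu>0$, $\phi$ is continuously differentiable, with*
$$\partial_a\phi=\lambda:=\frac12-\frac1\pi\arctan\frac t\mu\in(0,1),\qquad \partial_b\phi=1-\lambda,\qquad \partial_\mu\phi=\frac1{2\pi}\ln\Big(1+\frac{t^2}{\mu^2}\Big).$$

*(iii) For fixed $\mu>0$ and $b$, $\phi(\mu,a,b)\to\pm\infty$ as $a\to\pm\infty$.*

*Proof.* Part (i) follows from (4), whose integrand is bounded. Part (ii) follows by differentiating (3). For (iii), note that $\partial_a\phi\sim\mu/(\pi a)$ as $a\to+\infty$ and $\partial_a\phi\to1$ as $a\to-\infty$, so its integral diverges at both ends. $\square$

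## 3. The Smoothing Inexact Newton Algorithm for NCP($F$)

For $\mu\ge0$, put
$$\Phi_i(z)=\phi(\mu,x_i,F_i(x)),\qquad H(z)=\begin{pmatrix}\mu\\ \Phi(z)\end{pmatrix},\qquad \Psi(z)=\|H(z)\|^2.$$
Then $H(z)=0$ if and only if $\mu=0$ and $x\in S$. For $\mu>0$,
$$H'(z)=\begin{pmatrix}1&0\\ \partial_\mu\Phi(z)&B(z)\end{pmatrix},\qquad B(z)=\Lambda+(I-\Lambda)F'(x),$$
where $\Lambda=\operatorname{diag}(\lambda_i)$ and $\lambda_i=\partial_a\phi(\mu,x_i,F_i(x))\in(0,1)$.

**Definition 2** (see [13]). $F$ is a *$P_0$-function* if, whenever $x\ne y$, there is an index $i$ with
$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)\,[F_i(x)-F_i(y)]\ge0.$$

*Remark 3.* The requirement $x_i\ne y_i$ is missing from [3, Definition 5] but is needed there. Without it, $F(x)=(-x_1,x_2)$ would qualify, although $B$ is singular when $x_1=0$.

From now on, $F$ is a continuously differentiable $P_0$-function. The next lemma is standard (compare [13, 14]).

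**Lemma 4.** *For $\mu>0$, the map $\Phi(\mu,\cdot)$ is injective, and $B(z)$ and $H'(z)$ are nonsingular.*

*Proof.* Let $x\ne y$, and take $i$ from Definition 2. By symmetry we may assume $x_i>y_i$, so that $F_i(x)\ge F_i(y)$. Proposition 1(ii) gives $\Phi_i(\mu,x)>\Phi_i(\mu,y)$.

Next let $v\ne0$, and apply Definition 2 to $x+v/l$ and $x$ for $l=1,2,\dots$. Some index $i$ occurs infinitely often. It satisfies $v_i\ne0$ and, in the limit, $v_i(F'(x)v)_i\ge0$. Hence $v_i(B(z)v)_i\ge\lambda_iv_i^2>0$, and so $B(z)v\ne0$. Finally, $\det H'(z)=\det B(z)$. $\square$

The following is [3, Algorithm 8], with $\theta_k=0$ also allowed.

**Algorithm 5** (smoothing inexact Newton method).

*Step 0.* Take $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $\mu_0>0$ with $c:=\mu_0\gamma<1$. Take $\theta_k\in[0,1-c)$ and write $\varepsilon_k:=1-c-\theta_k$. Start from any $z^0=(\mu_0,x^0)$, with $k=0$.

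*Step 1.* Stop if $H(z^k)=0$. Otherwise, put
$$\tau_k=c\min\{1,\Psi(z^k)\},\qquad h^k=(\tau_k,\ \theta_k\Phi(z^k)).$$

*Step 2.* Solve
$$H(z^k)+H'(z^k)\Delta z^k=h^k. \tag{5}$$

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\Psi(z^k+\alpha\Delta z^k)\le(1-2\sigma\varepsilon_k\alpha)\Psi(z^k). \tag{6}$$

*Step 4.* Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and go to Step 1.

The induction in the next proof follows [1, 3]. The last term of (8) will make the step sizes uniform.

**Theorem 6.** *Algorithm 5 generates an infinite sequence, along which $\Psi(z^k)$ and $\mu_k$ are nonincreasing. For all $k$,*
$$0<\tau_k\le\mu_k, \tag{7}$$
$$\Psi'(z^k)\Delta z^k\le-2\sigma\varepsilon_k\Psi(z^k)-(1-c)\mu_k^2. \tag{8}$$

*Proof.* Inequality (7) holds for $k=0$ because $0<\tau_0\le c<\mu_0$. Assume it holds for $k$. Then $H(z^k)\ne0$, and (5) has a unique solution by Lemma 4. The first row of (5) gives
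$$\mu_k+\alpha\Delta\mu_k=(1-\alpha)\mu_k+\alpha\tau_k\in[\tau_k,\mu_k]\qquad(0\le\alpha\le1). \tag{9}$$

Write $\Psi_k=\Psi(z^k)$. Both $\mu_k$ and $\min\{1,\Psi_k\}$ are at most $\Psi_k^{1/2}$, so $\mu_k\tau_k\le c\Psi_k$. Therefore
$$\tfrac12\Psi'(z^k)\Delta z^k=H(z^k)^T\big(h^k-H(z^k)\big)=\mu_k\tau_k+\theta_k(\Psi_k-\mu_k^2)-\Psi_k\le-\varepsilon_k\Psi_k-\theta_k\mu_k^2.$$
This yields (8), since $2-2\sigma>1$, $\Psi_k\ge\mu_k^2$, and $\varepsilon_k+\theta_k=1-c$.

By (8), the test (6) holds for all small $\alpha>0$, so Step 3 terminates and $\Psi_{k+1}\le\Psi_k$. Together with (9), this gives $0<\tau_{k+1}\le\tau_k\le\mu_{k+1}\le\mu_k$. $\square$

## 4. Convergence

Two lemmas confine the iterates. The first applies while $\mu$ stays away from zero, and uses the truncation device of [8], which also appears in [3].

**Lemma 7.** *For $\mu_*>0$ and $R>0$, the set $K=\{z:\mu\ge\mu_*,\ \|H(z)\|\le R\}$ is compact.*

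*Proof.* The set is closed, and $\mu\le R$ on it. Suppose that $(\nu_l,u^l)\in K$ and $\|u^l\|\to\infty$. After passing to a subsequence, each coordinate of $u^l$ is bounded, tends to $+\infty$, or tends to $-\infty$. Form $y^l$ by replacing the divergent coordinates of $u^l$ with zero. Then $\{y^l\}$ is bounded, so $\|F(y^l)\|\le M$ for some $M$.

Apply Definition 2 to $u^l$ and $y^l$. Along a further subsequence it gives one fixed index $i$. This coordinate is divergent, because $u_i^l\ne y_i^l$, and
$$u_i^l\,[F_i(u^l)-F_i(y^l)]\ge0.$$
By Proposition 1, for large $l$,
$$\Phi_i(\nu_l,u^l)\ge\phi(\mu_*,u_i^l,-M)\to+\infty\quad\text{if }u_i^l\to+\infty,$$
$$\Phi_i(\nu_l,u^l)\le\phi(R,u_i^l,M)\to-\infty\quad\text{if }u_i^l\to-\infty.$$
Both contradict $\|H(\nu_l,u^l)\|\le R$. $\square$

The second lemma applies when the residual is small. It takes the place of the topological theorems.

**Lemma 8.** *Let $U$ be an open ball that contains a point $x^*\in S$ and has no point of $S$ on its boundary $\partial U$. Then there is $\eta>0$ such that*
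$$\mu>0,\quad \|H(\mu,x)\|<\eta\quad\Longrightarrow\quad x\in U.$$

*Proof.* Consider the inequality
$$\|\Phi(\mu,x^*)-w\|<\min_{y\in\partial U}\|\Phi(\mu,y)-w\|. \tag{10}$$
At $(\mu,w)=(0,0)$ its left side is zero and its right side is positive. Both sides are continuous in $(\mu,w)$, since $\partial U$ is compact. So there is $\eta>0$ such that (10) holds whenever $\mu\ge0$ and $\|(\mu,w)\|<\eta$.

Now let $\mu>0$ and $\|H(\mu,x)\|<\eta$, and take $w=\Phi(\mu,x)$. By (10), the function $\|\Phi(\mu,\cdot)-w\|^2$ attains its minimum over the closed ball at an interior point $y$. Its gradient vanishes there:
$$B(\mu,y)^T\big(\Phi(\mu,y)-w\big)=0.$$
By Lemma 4, $B(\mu,y)$ is nonsingular, so $\Phi(\mu,y)=w=\Phi(\mu,x)$. Injectivity gives $x=y\in U$. $\square$

We can now prove the main theorem.

**Theorem 9.** *Let $F$ be a continuously differentiable $P_0$-function, and let Algorithm 5 generate $\{z^k\}$ with parameters satisfying (2). Then the following hold.*

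*(i) The sequences $\{\Psi(z^k)\}$ and $\{\mu_k\}$ are nonincreasing and tend to $0$.*

*(ii) Every accumulation point of $\{z^k\}$ is a zero, and hence a global minimizer, of $\Psi$.*

*(iii) If $S$ is nonempty and bounded, then $\{z^k\}$ is bounded. In particular, it has an accumulation point $z^*=(0,x^*)$ with $H(z^*)=0$ and $x^*\in S$.*

*Proof.* (i) Monotonicity is part of Theorem 6. Suppose that $\Psi(z^k)\to\Psi_*>0$. Then $\mu_k\ge\tau_k\ge\mu_*:=c\min\{1,\Psi_*\}>0$. By Lemma 7 the iterates lie in a compact set, on which $H'^{-1}$ is bounded by Lemma 4. Hence $\{\Delta z^k\}$ is bounded.

By (9), all the segments $[z^k,z^k+\Delta z^k]$ lie in one compact subset of $\{\mu\ge\mu_*\}$, where $\Psi'$ is uniformly continuous. Thus (8) gives
$$\Psi(z^k+\alpha\Delta z^k)\le(1-2\sigma\varepsilon_k\alpha)\Psi(z^k)-(1-c)\mu_*^2\,\alpha+o(\alpha),$$
with $o(\alpha)$ uniform in $k$. So there is $\bar\alpha\in(0,1]$ such that (6) holds for all $k$ and all $\alpha\in(0,\bar\alpha]$. Consequently $\alpha_k\ge\delta\bar\alpha$. Summing (6) over $k$ yields
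$$2\sigma\delta\bar\alpha\,\Psi_*\sum_k\varepsilon_k\le\Psi(z^0),$$
contrary to (2). Therefore $\Psi(z^k)\to0$, and $\mu_k\le\Psi(z^k)^{1/2}\to0$.

(ii) This follows from (i) and the continuity of $\Psi$.

(iii) Take an open ball $U\supset S$. By (i) and Lemma 8, $x^k\in U$ for all large $k$. So $\{z^k\}$ is bounded, and (ii) applies. $\square$

*Remark 10.* Coercivity at fixed $\mu$ cannot replace Lemma 8. For $F\equiv-1$, Lemma 7 holds but $S$ is empty, so by Theorem 9(ii) the iterates have no accumulation point.

We turn to the local rate. Besides $H$, consider the variant
$$\widetilde H(\mu,x)=\big(\mu,\ \Phi(\mu^2,x)\big).$$
The proofs from Lemma 4 to Theorem 9 use only Proposition 1(i) and (iii), smoothness for $\mu>0$, and the fact that $\partial_a\phi=1-\partial_b\phi\in(0,1)$. These properties persist for $\phi(\mu^2,a,b)$, so those results also hold for $\widetilde H$.

Below, $\partial G(z^*)$ is Clarke's generalized Jacobian [15]. For $G$ Lipschitz near $z^*$, it is the convex hull of all limits of $G'(z)$ as $z\to z^*$ through points of differentiability. For this purpose $H$ may be extended to $\mu<0$ in any way.

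**Theorem 11.** *Let $F$ be a continuously differentiable $P_0$-function and let $\theta_k\to0$. Run Algorithm 5 with $G=H$ or $G=\widetilde H$, and let $z^*$ be an accumulation point. Assume that $G$ is Lipschitz near $z^*$ and that all $V\in\partial G(z^*)$ are nonsingular. Then*
$$z^k\to z^*,\qquad \|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad \mu_{k+1}=o(\mu_k).$$
*The Lipschitz assumption always holds for $\widetilde H$. For $H$ it forces $F(x)=x$ near $x^*$.*

*Proof.* By Theorem 9, $z^*=(0,x^*)$ with $x^*\in S$. We first show that
$$G(z)-G'(z)(z-z^*)=o(\|z-z^*\|)\qquad(z\to z^*,\ \mu>0). \tag{11}$$

*Case 1* ($G=H$). If $x_i\ne F_i(x)$, then $\partial_\mu\Phi_i(\mu,x)\to\infty$ as $\mu\to0^+$. So Lipschitz continuity forces $F(x)=x$ near $x^*$. Then $x^*=0$, and $H(z)=z$ near $z^*$ for $\mu\ge0$, which gives (11).

*Case 2* ($G=\widetilde H$). Evaluate $\lambda_i=\partial_a\phi$ and $\partial_\mu\phi$ at $(\mu^2,x_i,F_i(x))$, and put $\rho_i=\mu^2\partial_\mu\phi$. For bounded $x$, $\rho_i=O(\mu^2\ln(1/\mu))$ as $\mu\to0^+$. The $\mu$-derivative of $\Phi_i(\mu^2,x)$ is $2\rho_i/\mu$, which stays bounded. Since $G$ is continuous and even in $\mu$ apart from its first component, it is locally Lipschitz.

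The function $\phi$ is positively homogeneous of degree one, so Euler's identity gives $\Phi_i(\mu^2,x)=\rho_i+\lambda_ix_i+(1-\lambda_i)F_i(x)$. Hence the $\mu$-component of the left side of (11) is zero, and the others are
$$-\rho_i+\lambda_ix_i^*+(1-\lambda_i)F_i(x^*)+(1-\lambda_i)\big[F_i(x)-F_i(x^*)-F_i'(x)(x-x^*)\big].$$
If $x_i^*>0$, then $F_i(x^*)=0$ and $\lambda_i=O(\mu^2)$. If $F_i(x^*)>0$, then $x_i^*=0$ and $1-\lambda_i=O(\mu^2)$. Otherwise the second and third terms vanish. The bracket is $o(\|x-x^*\|)$, so (11) follows.

The rest is the usual Newton estimate [1, 16]. By hypothesis, $G'(z)$ and its inverse are bounded for $z$ near $z^*$ with $\mu>0$. By (11), $\|G(z)\|$ lies between two positive multiples of $\|z-z^*\|$ there, and by continuity also for $\mu=0$. Thus $x^*$ is isolated in $S$. Lemma 8, applied to arbitrarily small balls about $x^*$, gives $z^k\to z^*$.

Since $\|h^k\|\le(c\|G(z^k)\|+\theta_k)\|G(z^k)\|=o(\|z^k-z^*\|)$, we obtain from (5) and (11)
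$$z^k+\Delta z^k-z^*=G'(z^k)^{-1}\big[h^k-G(z^k)+G'(z^k)(z^k-z^*)\big]=o(\|z^k-z^*\|).$$
Hence $\Psi(z^k+\Delta z^k)=o(\Psi(z^k))$, where $\Psi=\|G\|^2$. As $1-2\sigma\varepsilon_k\ge1-2\sigma>0$, it follows that $\alpha_k=1$ for large $k$, which proves the rate for $z^k$. For large $k$ we then have $\mu_{k+1}=c\Psi(z^k)$, so $\mu_{k+1}/\mu_k=\Psi(z^k)/\Psi(z^{k-1})\to0$. $\square$

## 5. Counterexamples

Both problems have $n=1$ and use the unmodified map $H$. In each, $F$ is increasing, $S$ is a single point, and $\theta_k\in(0,1-c)$. They are not needed for the proofs above.

*Problem 1* (condition (2) cannot be dropped). Take $\mu_0=1$, $\gamma=1/2$, and $\sigma=1/4$, so that $c=1/2$. Choose $d>0$ with $\phi(1/2,0,-d)=-6$, which is possible by Proposition 1 and the symmetry of $\phi$ in $a$ and $b$. Let $F$ be a strictly increasing $C^1$ function with $F(x)=x-d$ for $x\le2$ and $F(x)=x$ for $x\ge4$. By (4),
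$$\Phi(1/2,x)=x-6\quad(x\le2),\qquad \Phi(\mu,x)=x\quad(x\ge4,\ \mu\ge0).$$
Put
$$u_k=4+2^{-k},\qquad \theta_k=\frac{6-u_{k+1}}{u_k},\qquad x^0=u_0.$$
Then $\varepsilon_k=2^{-k}/u_k>0$.

We claim that $\mu_k=1/2$ for $k\ge1$, that $x^k=u_k$ for even $k$, and that $x^k=6-u_k$ for odd $k$. At these points $\Phi(z^k)=(-1)^ku_k$, $B=1$, $\tau_k=1/2$, and $\partial_\mu\Phi\,\Delta\mu_k=0$. So $\Delta x^k=-(1-\theta_k)\Phi(z^k)$, and the full step leads to the next claimed point. This step is accepted, because
$$\Psi(z^k)-\Psi(z^k+\Delta z^k)\ge u_k^2-u_{k+1}^2\ge4\cdot2^{-k}>2\sigma\varepsilon_k\Psi(z^k).$$
The claim follows by induction. Thus $\Psi(z^k)>16$ for all $k$.

*Problem 2* (nonsingularity in $x$ does not give superlinear convergence). Let $F(x)=x+1$. Then $z^*=0$ and $B\equiv1$. Moreover, $\Phi(z)=x+g(\mu)$, where
$$g(\mu)=\frac1\pi\arctan\mu+\mu L,\qquad L=g'(\mu)=\frac1{2\pi}\ln(1+\mu^{-2}).$$
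Fix $\delta,\gamma,\sigma$. Start from $x^0=0$, with $\mu_0<1/2$ so small that $\Psi(z^0)\le1$ and $L\ge1$ on $(0,\mu_0]$.

Suppose that the current iterate $z=z^k$ has $x\ge0$, and write $r=\|H(z)\|$. By (5) and (7), the full step leads to the point $z^+$ with
$$\mu^+=cr^2\le\mu,\qquad x^+=\theta_k\Phi(z)-\frac1\pi\arctan\mu-L\mu^+.$$
Define $\theta_k$ by requiring $x^+=\mu$ for even $k$ and $x^+=0$ for odd $k$.

Since $\Phi(z)\ge\mu L\ge\mu$, we have $r\le2\Phi(z)$ and $\mu^+\le\sqrt\mu\,r\le2\sqrt\mu\,\Phi(z)$. Also $r\ge\mu L$ and $r\ge\sqrt{\mu^+}$. Therefore
$$0<\theta_k\le\frac2L+2\sqrt\mu\,L,\qquad \frac{\|H(z^+)\|}{r}\le\frac{2\mu+g(\mu^+)}{r}\le\frac2L+\sup_{0<s\le\mu}\frac{g(s)}{\sqrt s}.$$
Both bounds tend to zero with $\mu$ and do not depend on $c$. So, if $\mu_0$ is small enough, induction shows that $\theta_k<1/2<1-c$ and $\Psi(z^+)\le(1-2\sigma)\Psi(z^k)$ at every step. All full steps are accepted, $z^k\to0$, and $\theta_k\to0$.

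For every even $k$, however, $z^k=(\mu_k,0)$ and $x^{k+1}=\mu_k$. Hence $\|z^{k+1}-z^*\|\ge\|z^k-z^*\|$ infinitely often.

## 6. Final Remarks

The global convergence theorem of [3] has been proved under condition (2), using only monotonicity of the smoothing function, compactness, and the vanishing of a gradient at an interior minimum. Lemma 8 needs only that the smoothed maps are injective, have nonsingular Jacobians, and converge locally uniformly, so it applies to other smoothing functions with these properties. For the unmodified algorithm, Problem 2 excludes a general superlinear theorem under $\theta_k\to0$ and nonsingularity in $x$. We make no claim about weaker rates for that algorithm, or about particular sequences $\{\theta_k\}$.
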